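\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Nonlinear Online Learning with Moving Landmarks:\\ The Minimax Budget for Dot-Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budgeted online kernel learner predicts with $B$ kernel functions centered at landmark points. If the landmarks are stored examples, average regret $\eps$ requires $B$ of order $\eps^{-2}$. Adaptive Nystr\"om methods move the landmarks instead. We determine how much any rule for moving them can save. For every kernel $\sum_p a_p\langle u,x\rangle^p$ on the sphere that satisfies a mild tail condition, the dimension-free minimax budget is $\max_p (a_p/\eps^2)^{1-1/p}$, up to logarithmic factors. A one-pass algorithm that stores $O(B)$ vectors attains it on arbitrary sequences, and the lower bound holds for all learners. For the Gaussian kernel, $O(\sqrt T)$ regret takes $T\exp(-(1+o(1))\sqrt{2\ln T\ln\ln T})$ landmarks. For the quadratic kernel it takes $\Theta(\sqrt T)$. Support vectors, $k$-means centroids and deterministic learners need $\Omega(T)$ in both cases.
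\end{abstract}

\noindent{\bf Keywords:} Online Learning, Kernel Methods, Minimax Regret.

\section{Introduction}
Online gradient descent with a kernel adds one term to its model for each example. Practical methods therefore impose a budget $B$ on the number of terms. For convex Lipschitz losses and learners that keep $B$ examples, the worst-case regret against the unit ball of the kernel space is $\Theta(\sqrt T+T/\sqrt B)$ over $T$ rounds~\cite{zhao,liliao22}. Such a learner must keep a constant fraction of the stream to match the $O(\sqrt T)$ regret of the unbudgeted algorithm.

The centers of the terms, called \emph{landmarks}, need not be examples. Si, Kumar and Li~\cite{si} move them by online $k$-means, refit the model after each move, and observe better accuracy at the same budget. Their regret bound, however, has the same order as the bound for fixed landmarks~\cite{lu}, and it pays an extra term for each move. This leaves two questions. Can moving the landmarks improve the worst-case trade-off between budget and regret? If so, what is the best trade-off?

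We answer both for dot-product kernels $\sum_p a_p\ip ux^p$ on normalized data, a class that includes the polynomial, Gaussian, Cauchy and Laplace kernels. Under a mild condition on the coefficients, the budget needed for average regret $\eps$ in every dimension is
\[
\max_{p\ge1}\ (a_p/\eps^2)^{1-1/p}
\]
up to a power of $\ln(1/\eps)$ (Theorem~\ref{thm:main}). The saving over $\eps^{-2}$ is polynomial for polynomial kernels. For the Gaussian and Cauchy kernels it exceeds every power of $\ln(1/\eps)$ but is smaller than every power of $1/\eps$. For the Laplace kernel it is at most polylogarithmic. Any saving beyond a constant factor requires a randomized learner whose landmarks leave the data and depend on the labels.

The algorithm tracks the few directions in which the inputs are large and learns each polynomial component exactly on their span. It learns the remainder by displacing random landmarks. Two features of the construction give the sharp bound. First, the random landmarks move with the tracked subspace in such a way that \emph{one} weight vector represents the comparator at all times. The model is never refitted, and moves add no term to the regret. Second, the relevant degree grows as $\eps\to0$, and the usual moment estimates lose a factor exponential in the degree. Our upper and lower bounds both lose only a polynomial factor.

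Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:method} gives the algorithm and proves its optimality. Section~\ref{sec:compare} compares it with other kinds of learners and evaluates the bound for standard kernels.

\section{Related Work}\label{sec:related}
Budgeted online methods remove support vectors~\cite{dekel,zhao}, project them~\cite{orabona} or merge them~\cite{wang}. Others run a linear learner on Nystr\"om or random Fourier features~\cite{rahimi,lu,si}. Lower bounds for models built from stored examples are known for the perceptron~\cite{dekel}, for sparse support vector machines~\cite{cotter} and for regret~\cite{liliao22,liliao24}. Better guarantees are available when the kernel matrix has small effective dimension~\cite{calandriello,jezequel}, or when the comparator has small loss~\cite{liliao24}. We make neither assumption. Free centers go back to the reduced set method of Burges~\cite{burges}. We know of no earlier online algorithm that uses them to improve on $T/\sqrt B$ for a nonlinear kernel, uniformly over dimensions and sequences.

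The closest technique comes from neural networks. Displacing a unit produces a tangent feature with $d$ parameters. On the uniform distribution over the sphere, such a feature can do the work of about $d$ scalar random features~\cite{ghorbani}. Daniely~\cite{daniely} proves an error bound of order $\sqrt{\|\E xx^\top\|/m}$ for $m$ tangent features on i.i.d.\ data. This gains a factor $d$ in $m$ for isotropic data and nothing in the worst case. Our variance bound uses his observation. Treating a dominant subspace exactly and the rest at random is also the idea of Hutch++~\cite{hutch}. Our subspace tracker is a variant of the online PCA of Karnin and Liberty~\cite{karnin}, which uses Frequent Directions~\cite{liberty}.

From approximation theory we borrow the extraction of polynomials by finite differences~\cite{leshno}. The lower bound follows the counting method of Maiorov and Ratsaby~\cite{maiorov,ratsaby}. We precede it with a smoothing step, which makes it apply in $L^1$ to arbitrary ridge functions with constants polynomial in the degree.

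\section{Nonlinear Online Learning}\label{sec:setting}
Inputs lie on the unit sphere of $\R^d$. The kernel is $\kappa(\ip ux)$, where
\[
\kappa(s)=\sum_{p\ge0}a_ps^p,\qquad a_p\ge0,\qquad \sum_pa_p=1 .
\]
Its Hilbert space $\cH$ consists of the functions
\begin{equation}\label{eq:rkhs}
f(x)=\sum_{p\ge0}\sqrt{a_p}\,A_p(x),\qquad A_p(x)=\ip{A_p}{x^{\otimes p}},
\end{equation}
where $A_p$ is a symmetric $p$-tensor. The squared norm $\|f\|_\cH^2$ is the least value of $\sum_p\|A_p\|^2$ over such representations. Tensors carry the Frobenius norm, and $A[z]$ denotes the contraction of one index of $A$ with a vector $z$.

A \emph{$B$-expansion} is a function $\sum_{j=1}^B\alpha_j\kappa(\ip{u_j}{x})$ with real coefficients and landmarks $u_j$ in the unit ball. Every Nystr\"om model whose $B$ landmarks are examples or centroids has this form. For $\kappa(s)=e^{2\gamma(s-1)}$, each term is a multiple of the Gaussian $e^{-\gamma\|x-u_j\|^2}$. For other radial kernels, it is the kernel centered at $(u_j,\sqrt{1-\|u_j\|^2})\in\R^{d+1}$.

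An arbitrary sequence of inputs $x_t$ and convex $1$-Lipschitz losses $\ell_t:\R\to\R$ is fixed in advance. Hinge, logistic and absolute losses are examples. In round $t$, a learner with budget $B$ commits to a $B$-expansion $F_t$, possibly at random, and then sees $(x_t,\ell_t)$. Its worst-case regret is
\[
\Reg_T=\sup_{(x_t,\ell_t)_{t\le T}}\ \sup_{\|f\|_\cH\le1}\ \E\sum_{t=1}^T\big[\ell_t(F_t(x_t))-\ell_t(f(x_t))\big].
\]
For comparators of norm $U$, all regret bounds scale by $U$. The \emph{minimax budget} $B^*(\eps)$ is the least $B$ such that, in every dimension, some learner with budget $B$ has $\limsup_T\Reg_T/T\le\eps$.

We call the kernel \emph{regular} if $a_2>0$ and there is $\beta\ge0$ with
\begin{equation}\label{eq:regular}
\tau_p:=\sum_{j>p}a_j\le(p+2)^\beta a_p\qquad\text{for all }p\ge0 .
\end{equation}
We assume regularity throughout. It implies that either all $a_p$ are positive, or $\kappa$ is a polynomial whose coefficients are positive up to its degree. Define
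\[
\Lambda(n)=\max_{p\ge1}\,(a_pn)^{1-1/p}.
\]
Note that $\Lambda(n)\le\Lambda(bn)\le b\Lambda(n)$ for $b\ge1$. Constants $c,C$ are absolute. Constants with subscript $\kappa$, and those in asymptotic notation, may depend on the kernel. None depends on $d$.

\section{Proposed Method}\label{sec:method}
We first build a feature map that adapts to the inputs. We then run gradient descent on it and convert the model into landmarks.

The method has one parameter, an integer $n\ge1600/a_2$, and aims at average regret about $n^{-1/2}$. Put $n_p=a_pn$. Let $q$ be the largest integer such that
\begin{equation}\label{eq:q}
n_p\ge(20p)^p\qquad\text{for all }2\le p\le q .
\end{equation}
Then $2\le q\le\ln n$. For $2\le p\le q$ let $D_p=\lfloor n_p^{1/p}\rfloor$, so that $40\le D_p\le\sqrt n$.

\subsection{Online Adaptive Tangent Approximation}

{\bf Online subspace updates:} Algorithm~\ref{alg:track} grows a subspace of dimension at most $D$ such that the residuals of the inputs have no dominant direction.

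\begin{algorithm}[ht]
\caption{Online Subspace Tracking}\label{alg:track}
\KwIn{Unit vectors $x_1,\dots,x_n$; an integer $D\le\sqrt n$.}
$V\leftarrow$ empty list; $S\leftarrow0$\;
\For{$t=1,\dots,n$}{
Let $P_t$ be the orthogonal projection onto the span of $V$\;
Receive $x_t$; set $z_t=(I-P_t)x_t$ and $S\leftarrow S+z_tz_t^\top$\;
\If{$D$ divides $t$}{
Diagonalize $S$ in an orthonormal basis. Append to $V$ the eigenvectors with eigenvalue at least $n/D$, and set those eigenvalues to $0$\;\label{line:add}
Let $\delta$ be the $(D+1)$-th largest eigenvalue of $S$ ($0$ if $d\le D$). Replace each eigenvalue $\lambda$ by $\max(\lambda-\delta,0)$\;\label{line:shrink}
}}
\end{algorithm}

\begin{lemma}\label{lem:track}
The list $V$ is orthonormal and has at most $D$ vectors, and $\sum_tz_tz_t^\top\preceq(3n/D)I$.
\end{lemma}
\begin{proof}
By induction, $V$ is orthonormal and orthogonal to the range of $S$. Write $\sum_tz_tz_t^\top=S+S_1+S_2$, where $S_1$ collects the terms $\lambda vv^\top$ removed in line~\ref{line:add} and $S_2$ collects the matrices removed in line~\ref{line:shrink}. All three are positive semidefinite, and their traces sum to at most $n$. Each vector of $V$ contributes at least $n/D$ to the trace of $S_1$, so $|V|\le D$.

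After line~\ref{line:add}, $\|S\|_{\rm op}<n/D$. Hence $\|S\|_{\rm op}\le n/D+D\le2n/D$ at all times. The same bound holds for each $\lambda$ in $S_1$, and orthogonality gives $\|S+S_1\|_{\rm op}\le2n/D$. Line~\ref{line:shrink} removes a matrix of operator norm at most $\delta$ and trace at least $(D+1)\delta$. Therefore $\|S_2\|_{\rm op}\le n/D$.
\end{proof}

{\bf A flat activation:} Let $Z$ be standard normal, and let $H_r$ be the Hermite polynomial of degree $r$ with $\E H_r(Z)^2=1$. We use three standard facts~\cite{janson}.
\begin{itemize}
\item If $Z,Z'$ are jointly normal and standard with correlation $\rho$, then $\E[H_r(Z')\mid Z]=\rho^rH_r(Z)$.
\item For real $b$, $\E H_r(Z)e^{ibZ}=(ib)^re^{-b^2/2}/\sqrt{r!}$.
\item A polynomial $Y$ of degree at most $r$ in a Gaussian vector satisfies $\|Y\|_4\le3^{r/2}\|Y\|_2$.
\end{itemize}

\begin{lemma}\label{lem:flat}
For every $r\ge1$ there is a polynomial $\sigma$ of degree less than $64r$ such that
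\begin{equation}\label{eq:flat}
\E\,\sigma(Z)H_r(Z)=1\qquad\text{and}\qquad\E\,Y^2\sigma(Z)^2\le K\,\E Y^2,
\end{equation}
with $K=44\sqrt r$. Here $Y$ is any polynomial of degree at most $r$ in a Gaussian vector, with any dependence on $Z$. The choice $\sigma=H_r$ satisfies \eqref{eq:flat} with $K=9^r$.
\end{lemma}
\begin{proof}
The last claim follows from $\|YH_r\|_2\le\|Y\|_4\|H_r\|_4\le3^r\|Y\|_2$.

For the first, let $\phi(s)=\cos(\sqrt r\,s-r\pi/2)$. Then $c_r:=\E\phi(Z)H_r(Z)=(r^re^{-r}/r!)^{1/2}$. Since $r!\le e\sqrt r(r/e)^r$, we have $c_r^2\ge1/(e\sqrt r)$. Let $k=64r$, and let $\tilde\phi$ be the Taylor polynomial of $\phi$ at $0$ of degree $k-1$. The remainder is at most $(\sqrt r|s|)^k/k!$. Using $\E Z^{4k}\le(4k)^{2k}$ and $k!\ge(k/e)^k$,
\[
\|\phi(Z)-\tilde\phi(Z)\|_4\le(4e^2r/k)^{k/2}\le2^{-32r}.
\]
Hence $\tilde c:=\E\tilde\phi(Z)H_r(Z)\ge c_r/2$. Since $|\phi|\le1$, also $\|Y\tilde\phi(Z)\|_2\le\|Y\|_2+2^{-32r}\|Y\|_4\le2\|Y\|_2$. Take $\sigma=\tilde\phi/\tilde c$. Then \eqref{eq:flat} holds with constant $16/c_r^2\le44\sqrt r$.
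\end{proof}

For degree $p$ we apply the lemma with $r=p-1$ and write $\sigma_p,K_p$ for the result. We use $\sigma_p=H_{p-1}$ if $\kappa$ is a polynomial, and the first choice otherwise.

{\bf Moving without refitting:} A \emph{seed} is a pair $(g,h)$ with $h=\theta g+\sqrt{1-\theta^2}\,g'$, where $g,g'\sim N(0,I_d)$ and $\theta\sim\mathrm{Uniform}[0,1]$ are independent. Given an orthogonal projection $P$ and $Q=I-P$, the seed defines the direction $Pg+Qh$. This direction changes with $P$, but the weight $w_A$ in the next lemma does not.

\begin{lemma}\label{lem:key}
Let $A$ be a symmetric $p$-tensor, $p\ge2$. There is a map $w_A:\R^d\to\R^d$ with $\E\|w_A(g)\|^2=\|A\|^2$ such that, for every orthogonal projection $P$ and every unit vector $x$, the variable
\[
X=p\,\ip{w_A(g)}{Qx}\,\sigma_p(\ip{Pg+Qh}{x})
\]
satisfies
\[
\E X=A(x)-A(Px),\qquad \E X^2\le p^2K_p\|A[Qx]\|^2 .
\]
Moreover, $\ip{Pg+Qh}{x}$ is standard normal.
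\end{lemma}
\begin{proof}
Let $r=p-1$. For unit vectors $v,v'$ we have $\E H_r(\ip vg)H_r(\ip{v'}g)=\ip v{v'}^r$. The tensors $v^{\otimes r}$ span the symmetric $r$-tensors. So $v^{\otimes r}\mapsto H_r(\ip vg)$ extends to a linear isometry $\mathcal I$ from symmetric $r$-tensors into polynomials of degree at most $r$ in $g$. Define $w_A$ by $\ip{w_A(g)}z=\mathcal I(A[z])$. Then $\E\|w_A(g)\|^2=\sum_i\|A[e_i]\|^2=\|A\|^2$.

Fix $\theta$ and put $x_\theta=Px+\theta Qx$. The variable
\[
Z=\ip{Pg+Qh}x=\ip g{x_\theta}+\sqrt{1-\theta^2}\,\ip{g'}{Qx}
\]
is normal with variance $\|Px\|^2+\|Qx\|^2=1$. Its covariance with $\ip vg$ is $\ip v{x_\theta}$. Conditioning on $Z$ and using \eqref{eq:flat} gives $\E[H_r(\ip vg)\sigma_p(Z)\mid\theta]=\ip v{x_\theta}^r$. By linearity,
\[
\E[X\mid\theta]=p\,\ip{A[Qx]}{x_\theta^{\otimes r}}=\frac{d}{d\theta}A(x_\theta).
\]
Integrating over $\theta\in[0,1]$ gives the mean. The second moment bound is \eqref{eq:flat} with $Y=\mathcal I(A[Qx])$.
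\end{proof}

{\bf The feature map:} For each $2\le p\le q$, run Algorithm~\ref{alg:track} with $D=D_p$ and draw
\[
m_p=\lceil p^2K_pn_p/D_p\rceil
\]
seeds $(g_j,h_j)$. All seeds are independent. For a given $p$ and round $t$, let $v_1,\dots,v_k$ be the list at the start of the round, and let $P=P_t$, $Q=I-P$. Put $y_i=\ip{v_i}x$ for $i\le k$ and $y_i=0$ for $k<i\le D_p$. The vector $\Phi_t(x)$ consists of $\sqrt{a_0}$, $\sqrt{a_1}\,x$, and the following blocks in $\R^d$ for each $p$:
\begin{align*}
\text{core blocks:}\quad&\sqrt{a_p}\;y_{i_1}\cdots y_{i_{p-1}}\,Px,&&1\le i_1,\dots,i_{p-1}\le D_p;\\
\text{tangent blocks:}\quad&p\sqrt{a_p/m_p}\;\sigma_p(\ip{Pg_j+Qh_j}x)\,Qx,&&1\le j\le m_p .
\end{align*}
The map $\Phi_t$ is known before $x_t$ arrives. By \eqref{eq:flat} with $Y=1$,
\begin{equation}\label{eq:gamma}
\E\|\Phi_t(x)\|^2\le\Gamma:=1+\sum_{p=2}^qp^2K_pa_p .
\end{equation}
We always have $\Gamma=O(\ln^{5/2}n)$, and $\Gamma=O(1)$ if $\sum_pp^3a_p<\infty$.

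\subsection{Nonlinear Online Learning with Moving Landmarks}
Algorithm~\ref{alg:main} runs gradient descent on $\Phi_t$ for the degrees up to $q$. For the higher degrees it runs kernel gradient descent with $\kappa_{>q}(s)=\sum_{p>q}a_ps^p$ and restarts it periodically. The parameters are
\[
\eta=\sqrt{2/(\Gamma n)},\qquad n'=\lceil n\tau_q\rceil,\qquad\eta'=(n'\tau_q)^{-1/2}.
\]
If $\tau_q=0$, the function $\psi$ is omitted.

\begin{algorithm}[ht]
\caption{Nonlinear Online Learning with Moving Landmarks}\label{alg:main}
\For{each epoch of $n$ rounds}{
Draw the seeds; restart the copies of Algorithm~\ref{alg:track}; set $w=0$ and $\psi=0$\;
\For{$t=1,\dots,n$}{
Let $G_t(x)=\ip w{\Phi_t(x)}+\psi(x)$\;
Commit to an expansion $F_t$ with $\sup_x|F_t(x)-G_t(x)|\le n^{-1/2}$ (Lemma~\ref{lem:budget})\;
Receive $(x_t,\ell_t)$ and take a subgradient $b_t$ of $\ell_t$ at $G_t(x_t)$\;
$w\leftarrow w-\eta b_t\Phi_t(x_t)$ and $\psi\leftarrow\psi-\eta'b_t\kappa_{>q}(\ip{x_t}{\cdot})$\;
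If $n'$ divides $t$, set $\psi=0$\;
Pass $x_t$ to each copy of Algorithm~\ref{alg:track}\;
}}
\end{algorithm}

\begin{lemma}\label{lem:budget}
Each $G_t$ is a uniform limit on the sphere of $B_n$-expansions, where
\[
B_n=\Big\lceil C\Big(\sum_{p=2}^qp^3K_p\,n_p^{1-1/p}+q\,n\tau_q\Big)\Big\rceil .
\]
\end{lemma}
\begin{proof}
Suppose $a_0,\dots,a_k>0$. We claim that a \emph{ridge polynomial} $\sum_{l\le k}\pi_l\ip vx^l$, with $\|v\|=1$, is a limit of $(k+1)$-expansions. Use the landmarks $j\delta v$ for $0\le j\le k$, and solve the Vandermonde system $\sum_j\alpha_j(j\delta)^l=\pi_l/a_l$, $0\le l\le k$. The expansion agrees with the polynomial up to degree $k$. Since $\alpha_j=O(\delta^{-k})$, its remaining terms are uniformly $O(\delta)$ as $\delta\to0$. This proves the claim. By regularity and the choice of $\sigma_p$, it applies to all degrees used below.

The affine part of $G_t$ takes two landmarks.

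The core blocks of degree $p$, grouped by the multiset of their indices, give $\binom{D+p-2}{p-1}$ products of $p$ linear forms, where $D=D_p$. By polarization, each product is a linear combination of $2^{p-1}$ $p$-th powers of linear forms. As $D\ge4$, the number of powers is
\[
2^{p-1}\binom{D+p-2}{p-1}=D^{p-1}\prod_{j=1}^{p-1}\frac{2(D+j-1)}{jD}\le D^{p-1}\prod_{j=1}^{p-1}\frac{j+3}{2j}\le3D^{p-1}.
\]
Each takes $p+1$ landmarks.

A tangent block contributes a function $\ip zx\sigma_p(\ip\omega x)$. If $\Sigma'=\sigma_p$, this is the uniform limit of
\[
\delta^{-1}\big[\Sigma(\ip{\omega+\delta z}x)-\Sigma(\ip\omega x)\big]\qquad(\delta\to0).
\]
These two ridge polynomials take at most $128p$ landmarks. Here the learned vector $z$ displaces the landmarks.

Finally, $\psi$ has at most $n'-1\le n\tau_q$ terms. Each is a kernel function minus a ridge polynomial of degree $q$, and takes $q+2$ landmarks. Add the counts, using $D_p^{p-1}\le n_p^{1-1/p}$ and $m_p\le3p^2K_pn_p^{1-1/p}$.
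\end{proof}

\subsection{Analysis}

{\bf Time and budget analysis:} For each degree we store $m_p$ seeds, $m_p+D_p^{p-1}$ weight vectors, the list $V$, and a factorization of $S$, whose rank is at most $2D_p$. Diagonalizing $S$ costs $O(D_p^2d)$ once every $D_p$ rounds. Including $\psi$, the state consists of $O(B_n)$ vectors in $\R^d$. Evaluating $G_t$ and updating the state take $O(B_nd)$ amortized operations per round. We count real arithmetic operations and evaluations of $\kappa$ at unit cost. The expansion $F_t$ is determined from the state by the formulas in Lemma~\ref{lem:budget}.

\medskip
{\bf Regret analysis:}
\begin{theorem}\label{thm:upper}
In every dimension, Algorithm~\ref{alg:main} has budget $B_n$ and $\Reg_T\le7\lceil T/n\rceil\sqrt{\Gamma n}$.
\end{theorem}
\begin{proof}
It suffices to bound the regret in one epoch, possibly incomplete, by $7\sqrt{\Gamma n}$. Write $f$ as in \eqref{eq:rkhs} with $\sum_p\|A_p\|^2\le1$, and split it by degree as $f_{\le q}+f_{>q}$. The lists and projections of Algorithm~\ref{alg:track} depend only on the inputs, so they are not random.

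Define a weight vector $w^*$ for the whole epoch as follows. Its first two blocks are $A_0$ and $A_1$. Its core blocks of degree $p$ are $A_p[v_{i_1}]\cdots[v_{i_{p-1}}]$, where $v_1,\dots,v_{D_p}$ is the list at the end of the epoch, padded with zeros. Its tangent blocks are $w_{A_p}(g_j)/\sqrt{m_p}$. By orthonormality, the core blocks of degree $p$ have total squared norm at most $\|A_p\|^2$. With Lemma~\ref{lem:key} this gives $\E\|w^*\|^2\le2$.

Consider $\ip{w^*}{\Phi_t(x_t)}$. The list only grows, so $\sum_iy_iv_i=P_tx_t$, and the core blocks of degree $p$ contribute exactly $\sqrt{a_p}A_p(P_tx_t)$. The tangent blocks contribute $\sqrt{a_p}$ times the average of $m_p$ independent copies of the variable $X$ of Lemma~\ref{lem:key}. Hence the error $\zeta_t=\ip{w^*}{\Phi_t(x_t)}-f_{\le q}(x_t)$ is a sum of independent centered variables, and
\[
\E\zeta_t^2\le\sum_{p=2}^q\frac{a_pp^2K_p}{m_p}\|A_p[z_{p,t}]\|^2,
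\]
where $z_{p,t}$ is the residual in the copy of Algorithm~\ref{alg:track} for degree $p$. The quadratic form $z\mapsto\|A_p[z]\|^2$ is positive semidefinite with trace $\|A_p\|^2$. Lemma~\ref{lem:track} and the choice of $m_p$ therefore give
\begin{equation}\label{eq:error}
\sum_t\E\zeta_t^2\le\sum_{p=2}^q\frac{a_pp^2K_p}{m_p}\cdot\frac{3n}{D_p}\|A_p\|^2\le3 .
\end{equation}

Let $w_t,\psi_t$ be the values at the start of round $t$. By convexity and the Lipschitz property,
\begin{equation}\label{eq:split}
\ell_t(F_t(x_t))-\ell_t(f(x_t))\le b_t\ip{w_t-w^*}{\Phi_t(x_t)}+b_t(\psi_t-f_{>q})(x_t)+|\zeta_t|+n^{-1/2}.
\end{equation}
For the first term, expand $\|w_{t+1}-w^*\|^2$ and telescope. Since $|b_t|\le1$, every outcome of the seeds satisfies
\[
\sum_tb_t\ip{w_t-w^*}{\Phi_t(x_t)}\le\frac{\|w^*\|^2}{2\eta}+\frac\eta2\sum_t\|\Phi_t(x_t)\|^2 .
\]
By \eqref{eq:gamma}, the expectation is at most $\sqrt{2\Gamma n}$.

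For the second term, apply the same inequality in the Hilbert space of $\kappa_{>q}$. There $f_{>q}$ has norm at most $1$ and each gradient has squared norm at most $\tau_q$. Each run of at most $n'$ rounds contributes at most $\sqrt{n'\tau_q}$. There are at most $2n/n'$ runs, so the total is at most $2n\sqrt{\tau_q/n'}\le2\sqrt n$.

By \eqref{eq:error} and Cauchy--Schwarz, $\sum_t\E|\zeta_t|\le\sqrt{3n}$. Summing \eqref{eq:split} gives $\sqrt{2\Gamma n}+(3+\sqrt3)\sqrt n\le7\sqrt{\Gamma n}$.
\end{proof}

{\bf Lower bound:} The next theorem places no restriction on the learner's memory, running time or coefficients. It does not use regularity.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $n_p=a_pn\ge(20p)^p$ and $d\ge p\,n_p^{1/p}$. If
\[
B\le c\,\frac{n_p^{1-1/p}}{p^2\ln n},
\]
then every learner with budget $B$ has $\Reg_T\ge T/(20\sqrt n)$ for all $T$. If $\kappa$ is a polynomial, the condition $B\le c_\kappa n_p^{1-1/p}$ suffices.
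\end{theorem}

The condition on $d$ holds whenever $d\ge n$, because $p\,n_p^{1/p}\le n_p^{2/p}\le n$. The proof uses the following known facts. Here $\mu$ is the uniform probability measure on the unit sphere of $\R^\nu$, $\nu\ge3$.
\begin{enumerate}
\item[(F1)] The homogeneous harmonic polynomials of degree $p$ form a space of dimension $N\ge\binom{\nu+p-2}p\ge(\nu-1)^p/p!$. An $L^2(\mu)$-orthonormal basis satisfies $\sum_iY_i(x)^2=N$ on the sphere~\cite[Ch.~2]{atkinson}. If $Y=\ip A{x^{\otimes p}}$ is harmonic and $A$ is symmetric, then $p!\,\|A\|^2=\nu(\nu+2)\cdots(\nu+2p-2)\|Y\|_2^2$~\cite[Ch.~5]{axler}.
\item[(F2)] (Funk--Hecke.) For such $Y$, continuous $\chi$ and unit $x$,
\[
\int\chi(\ip xy)Y(y)\,d\mu(y)=Y(x)\int\chi(y_1)C_p(y_1)\,d\mu(y).
\]
Here $C_p$ is the Gegenbauer polynomial with $C_p(1)=1$. On $[-1,1]$ it satisfies $|C_p'|\le p(p+\nu-2)/(\nu-1)$~\cite[Ch.~2]{atkinson}.
\item[(F3)] Suppose that the value of a function class at each point is a polynomial of degree at most $k$ in $W$ real parameters. Then its pseudo-dimension is at most $2W\log_2(12k)$~\cite[Thm.~8.3]{anthony}. Composition with a nondecreasing function does not increase pseudo-dimension.
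\item[(F4)] A class of $[0,1]$-valued functions of pseudo-dimension at most $\Delta$ is covered by $e(\Delta+1)(2e/\delta)^\Delta$ balls of radius $\delta$ in $L^1(\mu)$~\cite{haussler}.
\end{enumerate}

\begin{proof}
We find a function in the unit ball of $\cH$ that is far in $L^1(\mu)$ from every $B$-expansion.

\emph{Step 1: the dimension.} Let $\nu=\lfloor(p!\,n_p)^{1/p}\rfloor-2p$. Since $p/e\le(p!)^{1/p}\le p$,
\[
6p^2\le20p^2/e-2p-1\le\nu\le p\,n_p^{1/p}\le\min(d,n).
\]
We place all inputs in a coordinate subspace $\R^\nu$. By definition, $(\nu+2p)^p\le p!\,n_p\le(\nu+2p+1)^p$. By (F1) and \eqref{eq:rkhs}, each harmonic $Y$ of degree $p$ satisfies
\begin{equation}\label{eq:norm}
\|Y\|_\cH^2\le\frac{(\nu+2p)^p}{p!\,a_p}\|Y\|_2^2\le n\|Y\|_2^2 .
\end{equation}
By (F1) and Bernoulli's inequality,
\[
N\ge n_p\Big(\frac{\nu-1}{\nu+2p+1}\Big)^p\ge n_p\Big(1-\frac{p(2p+2)}{6p^2}\Big)\ge\frac{n_p}2\ge800 .
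\]

\emph{Step 2: smoothing.} Let $M=4p\nu$ and define
\[
(JF)(x)=\frac{\int(1+\ip xy)^MF(y)\,d\mu(y)}{\int(1+y_1)^M\,d\mu(y)} .
\]
This is a symmetric Markov operator, so it is a contraction on $L^1(\mu)$. By (F2), it multiplies harmonics of degree $p$ by $\lambda=\E C_p(s)$, where $(1-s)/2$ has the beta distribution with parameters $(\nu-1)/2$ and $M+(\nu-1)/2$. Now $\E(1-s)=(\nu-1)/(M+\nu-1)\le1/(4p)$ and $|C_p'|\le2p$. Hence $\lambda\ge1/2$.

On our sphere, each term of an expansion is a function of $\ip ux$ for some $u\in\R^\nu$. Its image under $J$ is a polynomial of degree at most $M$ that is invariant under the orthogonal maps fixing $u$. On the sphere, such a polynomial is a polynomial of degree at most $M$ in $\ip ux$. If $\kappa$ is a polynomial, the degree is also at most $\deg\kappa$, since $J$ preserves each space of harmonics. Put $M'=\min(M,\deg\kappa)$, with $\deg\kappa=\infty$ for other kernels. Then $J$ maps every $B$-expansion into
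\[
\mathcal G=\Big\{x\mapsto\sum_{j=1}^B\sum_{l=0}^{M'}c_{jl}\ip{u_j}x^l\ :\ c_{jl}\in\R,\ u_j\in\R^\nu\Big\}.
\]

\emph{Step 3: counting.} By (F3), $\mathcal G$ has pseudo-dimension at most
\[
\Delta=2B(\nu+M'+1)\log_2(12(M'+1)).
\]
This is at most $CBp^2n_p^{1/p}\ln n$ in general, and at most $C_\kappa Bn_p^{1/p}$ for polynomial $\kappa$. With small enough constants in the hypothesis, $\Delta\le N/350$. Let $\bar G$ denote $G$ clipped to $[-1,1]$. By (F4), the class $\{\bar G:G\in\mathcal G\}$ is covered in $L^1(\mu)$ by at most $e(\Delta+1)(40e)^\Delta\le e^{7\Delta}\le e^{0.02N}$ balls of radius $0.1$.

Let $Y=N^{-1/2}\sum_i\xi_iY_i$ with $\xi$ a standard Gaussian vector. By (F1), $Y(x)$ is standard normal for each unit $x$. Fix a center $G_0$ of the cover. The function $\xi\mapsto\|\bar Y-G_0\|_1$ is $N^{-1/2}$-Lipschitz. Since $\bar Y(x)$ has median $0$, its mean is at least $\E\min(|Z|,1)>0.6$. Gaussian concentration gives
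\[
\Pr\big(\|\bar Y-G_0\|_1\le0.3\big)\le e^{-0.045N}.
\]
Also $\Pr(\|Y\|_2>2)\le1/4$. By a union bound, we can fix $Y$ with $\|Y\|_2\le2$ and
\[
\|Y-G\|_1\ge\|\bar Y-\bar G\|_1\ge0.2\qquad\text{for all }G\in\mathcal G .
\]

\emph{Step 4: regret.} The class $\mathcal G$ is closed under scaling. So every $B$-expansion $F$ satisfies
\[
\|Y-F\|_1\ge\|\lambda Y-JF\|_1\ge0.2\lambda\ge0.1 .
\]
Let $f=Y/(2\sqrt n)$. By \eqref{eq:norm}, $\|f\|_\cH\le1$. By scaling, $\|f-F\|_1\ge1/(20\sqrt n)$ for every $B$-expansion $F$. Draw the inputs independently from $\mu$ and set $\ell_t(z)=|z-f(x_t)|$. The comparator has zero loss. Since $F_t$ is independent of $x_t$, the learner's expected loss is at least $1/(20\sqrt n)$ in every round. Some fixed sequence is at least as bad as this average.
\end{proof}

{\bf The minimax budget:} The two bounds match, which gives our main result.

\begin{theorem}\label{thm:main}
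For every regular kernel and all sufficiently small $\eps$,
\[
\frac{\Lambda(\eps^{-2})}{\ln^{C_\kappa}(1/\eps)}\ \le\ B^*(\eps)\ \le\ \Lambda(\eps^{-2})\,\ln^{C_\kappa}(1/\eps).
\]
If also $\sum_pp^3a_p<\infty$, then Algorithm~\ref{alg:main} has $\Reg_T=O(\sqrt T)$ with budget $\Lambda(T)\ln^{C_\kappa}T$. Conversely, for large $T$, regret $O(\sqrt T)$ in dimension $d\ge T$ requires budget $\Lambda(T)/\ln^{C_\kappa}T$. For polynomial kernels, constants replace all the logarithmic factors.
\end{theorem}
\begin{proof}
Let $\Lambda_q=\max_{2\le p\le q}n_p^{1-1/p}$. We first show that the degrees above $q$ do not matter. By \eqref{eq:regular},
\[
n\tau_q=n_{q+1}+n\tau_{q+1}\le2(q+3)^\beta n_{q+1},\qquad n_{q+1}\le(q+2)^\beta n_q .
\]
By the maximality of $q$ in \eqref{eq:q}, $n_{q+1}<(20(q+1))^{q+1}$, so $n_{q+1}^{1/q}\le400(q+1)^2$. Writing $n_{q+1}=n_{q+1}^{1/q}\,n_{q+1}^{1-1/q}$, we obtain
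\[
n\tau_q\le800(q+3)^{2\beta+2}\Lambda_q .
\]
For $p>q$ we have $n_p^{1-1/p}\le\max(1,n\tau_q)$. Recall that $q\le\ln n$, and that $K_p\le44\sqrt p$ unless $\kappa$ is a polynomial. It follows that
\begin{equation}\label{eq:match}
\Lambda_q\le\Lambda(n)\le\Lambda_q\ln^{O(1)}n,\qquad B_n\le\Lambda_q\ln^{O(1)}n .
\end{equation}

For the upper bound on $B^*(\eps)$, take $n=\lceil\eps^{-2}\ln^4(1/\eps)\rceil$. Then $7\sqrt{\Gamma/n}\le\eps$ for small $\eps$, and Theorem~\ref{thm:upper} applies. For the lower bound, take $n=\lfloor(21\eps)^{-2}\rfloor$ and apply Theorem~\ref{thm:lower} to the degree that attains $\Lambda_q$. In both cases, \eqref{eq:match} and $\Lambda(bn)\le b\Lambda(n)$ give the claim.

For the statements about $O(\sqrt T)$ regret, use $n=T$ in Theorem~\ref{thm:upper}. To exclude regret $b\sqrt T$ for a constant $b\ge1$, use $n=\lfloor T/(21b)^2\rfloor$ in Theorem~\ref{thm:lower}.

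If $\kappa$ is a polynomial and $n$ is large, then $q=\deg\kappa$, $\tau_q=0$, and $K_p,\Gamma=O(1)$. We may then take $n=O(\eps^{-2})$ in the upper bound and use the last sentence of Theorem~\ref{thm:lower}. No logarithms appear.
\end{proof}

The bounds of~\cite{lu,si} concern a loss with a fixed regularizer $\frac\lambda2\|f\|_\cH^2$ and contain a term of order $T/(\lambda B)$. This is why $B=\sqrt T$ suffices there. Against the unit ball they give $\lambda T+T/(\lambda B)$, which is at least $T/\sqrt B$ for every $\lambda$. The bound of~\cite{si} also charges for the change of the model and of the optimal weights at each move. Neither charge appears in \eqref{eq:split}, because a move of the subspace changes neither $w$ nor $w^*$.

\section{Comparisons}\label{sec:compare}
The comparisons in this section are analytic. We report no experiments.

\subsection{Restricted Learners}
The next proposition applies the classical orthogonal-examples construction~\cite{dekel,cotter} to a fixed dot-product kernel. Part (i) covers support vector methods, random features, and Nystr\"om methods with sampled or $k$-means landmarks, including that of~\cite{si}. Part (ii) covers deterministic merging.

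\begin{proposition}\label{prop:restricted}
Let $d\ge200B$. Then $\Reg_T\ge c\,T\sqrt{a_2/B}$ in each of the following cases.
\begin{enumerate}
\item[(i)] Each $F_t$ is a linear combination of kernel functions at $B$ past inputs and of $B$ further functions chosen without looking at the losses.
\item[(ii)] The learner is deterministic and has budget $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\xi\in\{\pm1\}^N$, the function $f(x)=\sqrt{a_2/N}\sum_{i\le N}\xi_i\ip{e_i}x^2$ has norm at most $1$. We use the losses $\ell_t(z)=|z-f(x_t)|$.

(i) Let $N=200B$. Draw $\xi$ uniformly, and draw the inputs independently and uniformly from $e_1,\dots,e_N$. Condition on the past inputs and on the learner's random bits. The vector $(F_t(e_i))_{i\le N}$ lies in one of $\binom NB$ subspaces of dimension at most $2B$, and these subspaces do not depend on $\xi$. A subspace of dimension at most $k$ has at most $(2eN/k)^k$ sign patterns, counting zeros. So at most $(200e)^{3B}$ patterns are possible. By Hoeffding's inequality, each agrees with $\xi$ in more than $3N/4$ places with probability at most $e^{-N/8}=e^{-25B}$. With probability at least $1/2$, none does. The expected loss in round $t$ is therefore at least $\frac18\sqrt{a_2/N}$.

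(ii) Let $N=2B+2$, with $B+1$ signs of each kind. The span of the positive coordinates contains a unit vector orthogonal to all landmarks of $F_t$. So does the span of the negative coordinates. The function $F_t$ takes the same value at these two vectors, while $f$ takes the values $\pm\sqrt{a_2/N}$. Let $x_t$ be the one with the larger error, which is at least $\sqrt{a_2/N}$. The learner is deterministic, so this sequence can be fixed in advance.
\end{proof}

\subsection{Standard Kernels}
Table~\ref{tab} evaluates Theorem~\ref{thm:main}. In each row, condition \eqref{eq:regular} follows directly from the coefficients. For the coefficients of the Laplace kernel, see~\cite{chenxu}.

\begin{table}[ht]
\centering
\caption{Minimax budget for average regret $\eps$, with $n=\eps^{-2}$, $L=\ln n$ and fixed kernel parameters. The learners of Proposition~\ref{prop:restricted} need $\Omega(n)$ in every row.}\label{tab}
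\medskip
\begin{tabular}{lll}
\toprule
Kernel & $a_p$ & $B^*(\eps)$\\
\midrule
Polynomial, degree $R\ge2$ & $2^{-R}\binom Rp$ & $\Theta(n^{1-1/R})$\\[2pt]
Gaussian $e^{-\gamma\|x-u\|^2}$ & $e^{-2\gamma}(2\gamma)^p/p!$ & $n\exp\big(-(1+o(1))\sqrt{2L\ln L}\big)$\\[2pt]
Cauchy $(1+\gamma\|x-u\|^2)^{-1}$ & $(1-\rho)\rho^p$, $\rho=\frac{2\gamma}{1+2\gamma}$ & $n\exp\big(-2\sqrt{L\ln(1/\rho)}+O(\ln L)\big)$\\[2pt]
Laplace $e^{-\gamma\|x-u\|}$ & $\Theta(p^{-3/2})$ & $n$, up to a power of $L$\\
\bottomrule
\end{tabular}
\end{table}

To obtain the entries, note that
\[
\ln\frac n{\Lambda(n)}=\min_p\Big\{\frac Lp+\Big(1-\frac1p\Big)\ln\frac1{a_p}\Big\}.
\]
For the Cauchy kernel the expression in braces is $L/p+p\ln(1/\rho)+O(1)$, whose minimum is $2\sqrt{L\ln(1/\rho)}+O(1)$. For the Laplace kernel, $p=\lceil L\rceil$ gives $O(\ln L)$.

For the Gaussian kernel, $\ln(1/a_p)=(1+o(1))p\ln p$. If $p\le\sqrt L/\ln L$, the first term alone exceeds $\sqrt{2L\ln L}$ for large $L$. For larger $p$ we have $\ln p\ge(\frac12-o(1))\ln L$, and the AM--GM inequality bounds the expression below by $(1-o(1))\sqrt{2L\ln L}$. This value is attained at $p\sim\sqrt{2L/\ln L}$. At that degree, Theorem~\ref{thm:lower} needs only dimension $n^{o(1)}$. So for the Gaussian kernel, no budget $T^{1-\delta}$ with $\delta>0$ gives dimension-free $O(\sqrt T)$ regret, however the landmarks move.

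For polynomial kernels we obtain the whole trade-off up to constants.

\begin{corollary}
Let $\kappa$ be a regular polynomial of degree $R$, and let $d\ge C_\kappa B^{1/(R-1)}$. The least regret of a learner with budget $B$ is $\Theta\big(\sqrt T+T\,B^{-R/(2R-2)}\big)$. For $R=2$ this is $\Theta(\sqrt T+T/B)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $n=\lfloor\min(T,c_\kappa B^{R/(R-1)})\rfloor$. If this $n$ is below a constant depending on $\kappa$, predicting $0$ already gives the bound. For the lower bound, apply Theorem~\ref{thm:lower} with $p=R$ and with $n$ a large multiple of $B^{R/(R-1)}$. The term $\sqrt T$ comes from a constant input with losses $\ell_t(z)=\pm z$ and independent random signs.
\end{proof}

\section{Conclusion}
For regular dot-product kernels, the number of freely moving landmarks needed for average regret $\eps$ is $\max_p(a_p/\eps^2)^{1-1/p}$, up to logarithmic factors. A one-pass learner with memory proportional to its budget attains this bound. Stored examples, unsupervised landmark rules and deterministic learners all remain at $\eps^{-2}$.

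The result has limits. The inputs are normalized and do not react to the learner's random choices. The expansions use finite differences, so their coefficients and their norm in $\cH$ may be large. The logarithmic factors are not optimized, and the gain for the Gaussian kernel is asymptotic. Finally, the budget counts landmarks. Structured sketches~\cite{fastfood,pham} store many features implicitly, and our lower bound does not limit their memory. We do not know whether the same budget and memory suffice against an adversary who chooses the inputs adaptively.

\end{document}
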